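# The Exact Cost of Monotonizing Empirical-Type Estimators of Multivariate Isotonic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimator of an isotonic function $M$ on a subset of $\mathbb R^d$ can be made isotonic by mixing its two monotone envelopes. Under equicontinuity and slope conditions, this is known to move the estimator by $o_p(1/r_n)$, where $r_n$ is its rate of convergence. For bounded continuous $M$ on a convex set, we find the weakest condition for this conclusion among those unaffected by rescaling the error. We then replace the bound by an asymptotic equality for estimators of empirical type. These have short increments that behave like a drift plus a sum of bounded marks, with a regular sampling density and positive mean slopes. If $N$ is the effective sample size, the uniform displacement is an explicit constant times $(\log N)/N$, up to smaller terms, in every dimension. No isotonic correction has a smaller constant than the average of the envelopes. We also obtain the limit law of the displacement at an interior point. For $d=1$, under Hölder and nonlattice conditions, its supremum has a Gumbel limit. Applications concern conditional distribution, frontier and mean residual life functions. For a strictly monotone mean residual life of a continuous law with finite variance, we prove weighted $\sqrt n$-equivalence on the whole half-line.

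*AMS subject classification:* 62G05; 62G20; 60G70

*Key words:* isotonic, monotone envelope, adjustment coefficient, Erdős–Rényi law, frontier modeling, mean residual life.

## 1 Introduction

Consider a function $M$ on $\mathbb D\subset\mathbb R^d$ that is nondecreasing for the componentwise order, and an estimator $\hat M_n$ that need not be. The estimator can be repaired with its envelopes,

$$\hat M_n^u(x)=\sup_{x'\le x}\hat M_n(x'),\qquad \hat M_n^\ell(x)=\inf_{x'\ge x}\hat M_n(x'),\qquad \hat M_n^\#=\lambda\hat M_n^u+(1-\lambda)\hat M_n^\ell,$$

where $x'\in\mathbb D$ and $0\le\lambda\le1$. The choice $\lambda=1/2$ is the hybrid estimator of Mukerjee and Stern (1994).

Put $\mathbb Z_n=r_n(\hat M_n-M)$, where $r_n\to\infty$. Theorem 1 of Daouia and Park (2013) states that

$$r_n\sup_{x\in\mathbb D}|\hat M_n^\#(x)-\hat M_n(x)|\xrightarrow{p}0\tag{1}$$

when $\mathbb D$ is a rectangle and four conditions hold:

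- (C1) the first partial derivatives of $M$ are bounded below by positive constants;
- (C2) the second partial derivatives are continuous;
- (C3) $\mathbb Z_n$ is asymptotically equicontinuous;
- (C4) $\mathbb Z_n$ obeys an almost sure growth bound.

They leave open the case of other domains. They also leave open a question of Kochar, Mukerjee and Samaniego (2000), on a weighted form of (1) for the mean residual life on $[0,\infty)$.

The closest later result is due to Westling, van der Laan and Carone (2020). They prove the analogue of (1) for least squares isotonization on a fine grid. They assume that $M$ is Lipschitz with slopes bounded below, and need equicontinuity only at distances of order $1/r_n$. Chernozhukov, Fernández-Val and Galichon (2010) obtain first-order equivalence for rearrangement, and Dette, Kroll and Volgushev (2026) study rearrangement when the target is flat. Chen *et al.* (2021) give finite-sample properties of general shape-enforcing operators. To our knowledge, the actual size of the correction for a strictly increasing target has not been determined.

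We first weaken the hypotheses behind (1) (Theorem 1). Our main result (Theorem 2) sharpens its conclusion for estimators satisfying conditions (A1)–(A3) below:

$$\sup_{x\in\mathbb D}|\hat M_n^\#(x)-\hat M_n(x)|=\Big\{\max(\lambda,1-\lambda)\max_{x\in\mathbb D}\sum_{j=1}^d\frac1{\gamma_j(x)}+o_p(1)\Big\}\frac{\log N}{N}.$$

Each $\gamma_j(x)$ is given by an explicit scalar equation. In the applications $N=r_n^2$, so (1) gives only $o_p(N^{-1/2})$. Theorem 3 gives the pointwise limit law. Theorem 4 gives the limit law of the supremum for $d=1$, under further conditions. Theorem 5 answers the half-line question for strictly monotone targets and continuous laws with finite variance.

The probabilistic background is the theory of the largest increment of a random walk or Lévy process with negative drift. See Erdős and Rényi (1970), Iglehart (1972), Karlin and Dembo (1992), and Doney and Maller (2005) with the correction by Doney and Griffin (2018). We borrow exponential tilting and Poisson approximation from that literature. Our increments have $d$ parameters and are not stationary, and the main step is to bracket them between sums of one-parameter processes.

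Section 2 states the general results and explains this step. Section 3 treats the applications, and Section 4 lists what remains open. Proofs are in the Appendix.

## 2 General results

Write $|\cdot|$ for the $\ell^1$-norm, $\|\cdot\|_{\mathbb D}$ for the sup-norm, and $\bar\lambda=\max(\lambda,1-\lambda)$. In this section $M$ and $\hat M_n$ are bounded. Outer probability is used where necessary. Define

$$V(f)=\sup\{f(x)-f(y):x\le y\text{ in }\mathbb D\},\qquad V_n=V(\hat M_n).$$

The following lemma is elementary. Its content for $\lambda=1/2$ goes back to Ubhaya (1974).

**Lemma 1.** *For bounded $f$ on any set $\mathbb D$, we have $\|f^\#-f\|_{\mathbb D}=\bar\lambda V(f)$. Every isotonic $h$ satisfies $\|h-f\|_{\mathbb D}\ge V(f)/2$. If $f^\ell\le h\le f^u$, then $\|h-f\|_{\mathbb D}\le V(f)$.*

It therefore suffices to study $V_n$. We first measure the oscillation of $\mathbb Z_n$ on the scale set by $M$ itself:

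$$\omega_n(t)=\sup\big\{\mathbb Z_n(x)-\mathbb Z_n(y):\ x\le y,\ r_n[M(y)-M(x)]\le t\big\}.$$

**Theorem 1.** *Let $M$ be isotonic. Assume either (a) that $\mathbb D$ is convex and $M$ is continuous, or (b) that $\sup_{x,y\in\mathbb D}|\mathbb Z_n(x)-\mathbb Z_n(y)|=O_p(1)$. Then the following are equivalent:*

*(i) $\omega_n(t)\xrightarrow{p}0$ for every $t>0$;*

*(ii) for every $s>0$, (1) holds for the estimator $M+s(\hat M_n-M)$.*

The hypotheses of Daouia and Park, and those of Westling *et al.*, imply (a) and (i). Both sets of hypotheses are unaffected when the error is multiplied by a positive constant. Given (a) or (b), condition (i) is the weakest sufficient condition with that property.

For example, let $\mathbb D$ be any compact connected set, let $M$ be continuous and strictly isotonic, and assume (C3). By compactness, the distance between the points in the definition of $\omega_n(t)$ tends to zero uniformly, so (i) holds. For each $\delta>0$, any two points of $\mathbb D$ are joined by a bounded number of steps shorter than $\delta$, so (b) holds. Thus (1) needs no derivatives, no rectangular domain and no condition (C4).

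No better rate follows from (C1)–(C4) alone. Indeed, adding $t_n/r_n$ to $M$ at the least point of the rectangle gives $V_n=t_n/r_n$, where $t_n\downarrow0$ is arbitrary. We now describe the structure that does determine the rate.

Let $\mathbb B=\prod_j[a_j,b_j]$ and $Q=\prod_j[a_j',b_j]$, with $a_j'\le a_j<b_j$. The estimator is defined on $\mathbb B$, and $\mathbb D\subset\mathbb B$ is nonempty and equal to the closure of its interior. For each $n$, let $(X_i,U_i)$, $i\ge1$, be i.i.d. pairs consisting of a location in $\mathbb R^d$ and a mark. Their law may depend on $n$, and pairs outside a fixed set $Q\times\mathcal U$ are ignored.

Let $N=N_n\le n$ tend to infinity, and put $L=\log N$. Call $x\le y$ in $\mathbb B$ a *$K$-short pair* if $|y-x|\le KL/N$. Set

$$I(x,y)=\{i\le n:\ X_i\le y,\ X_i\not\le x\}.$$

We say that $\hat M_n$ is of *empirical type* if the following conditions hold.

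**(A1)** On $Q\times\mathcal U$, each pair has density $(N/n)p_n(z,u)$ with respect to $dz\,\nu(du)$, where $\nu$ is finite. The $p_n$ converge uniformly to a bounded function $p$. For each $j$, the section $t\mapsto p|_{z_j=t}$ is continuous from $[a_j,b_j]$ into $L^1(dz_{-j}\otimes\nu)$.

**(A2)** There are a continuous $\beta:\mathbb B\to\mathbb R^d$ and a bounded measurable $g(x,u)$, continuous in $x$ uniformly in $u$, such that for every $K$,

$$\rho_n(K):=\sup_{K\text{-short}}\frac{\big|N[\hat M_n(y)-\hat M_n(x)]-N\beta(x)^\top(y-x)-\sum_{i\in I(x,y)}g(x,U_i)\big|}{1+N|y-x|+\#I(x,y)}\xrightarrow{p}0.$$

**(A3)** For all $j$ and all $x\in\mathbb B$, we have $\beta_j(x)+\int g(x,u)\,\pi_j(x,du)>0$, where

$$\pi_j(x,du)=\Big\{\int_{z_{-j}\le x_{-j}}p(z,u)\big|_{z_j=x_j}\,dz_{-j}\Big\}\nu(du).$$

Condition (A2) says that an observation entering the orthant below $x$ moves the estimator by about $g/N$. In the applications the quantity in (A3) is $\partial_jM(x)$, so (A3) is (C1).

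Let $\zeta_{j,x}$, $j=1,\dots,d$, be independent compound Poisson processes with drift, where $\log\mathbb Ee^{\theta\zeta_{j,x}(1)}$ equals

$$\kappa_j(x,\theta)=-\theta\beta_j(x)+\int\big(e^{-\theta g(x,u)}-1\big)\pi_j(x,du).$$

This function is convex in $\theta$, vanishes at $0$, and has negative slope there by (A3). It thus has at most one positive zero $\gamma_j(x)$, the *adjustment coefficient*. If there is none, put $\gamma_j(x)=\infty$. Since $\kappa_j$ is jointly continuous, negative on $(0,\gamma_j)$ and positive beyond, $1/\gamma_j$ is continuous. Define

$$\Gamma=\max_{x\in\mathbb D}\sum_{j=1}^d\frac1{\gamma_j(x)},\qquad S(x)=\sum_{j=1}^d\sup_{t\ge0}\zeta_{j,x}(t).$$

The finer statements need one more condition.

**(A4)** The set $\mathbb D$ is convex, and all $\gamma_j$ are finite on it. The continuity required in (A1) and (A2) is Hölder continuity. Also $\|p_n-p\|_\infty=o(1/L)$, and $\rho_n(K)=o_p(1/L)$ for every $K$.

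**Theorem 2.** *Under (A1)–(A3),*

$$\frac{N}{\log N}\,\|\hat M_n^\#-\hat M_n\|_{\mathbb D}\xrightarrow{p}\bar\lambda\,\Gamma.$$

*If (A4) also holds, then $N\|\hat M_n^\#-\hat M_n\|_{\mathbb D}=\bar\lambda\Gamma\log N+O_p(\log\log N)$.*

By Lemma 1, every isotonic estimator is at distance at least $\{\Gamma/2+o_p(1)\}L/N$ from $\hat M_n$, and the hybrid attains this bound.

Any order-preserving operator that fixes isotonic functions takes its values between the two envelopes. Suitable versions of rearrangement and least squares isotonization are examples. When $\Gamma>0$, all such corrections have exact order $(\log N)/N$.

**Theorem 3.** *Assume (A1)–(A3), and let $x$ be interior to $\mathbb D$. Then*

$$N[\hat M_n^\#(x)-\hat M_n(x)]\xrightarrow{d}\lambda S(x)-(1-\lambda)S'(x),$$

*where $S'(x)$ is an independent copy of $S(x)$.*

The limit has mean $(2\lambda-1)\mathbb ES(x)$. Unless $S(x)=0$, the hybrid is therefore the only mixture whose limiting displacement is centered.

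For $d=1$ we drop the index $j$. Call $\zeta_x$ *nonlattice* if it is not confined to a set $\delta\mathbb Z$. If $\zeta_x$ is nonlattice and $\gamma(x)<\infty$, Cramér's estimate (Bertoin and Doney, 1994) states that

$$A(x)=\lim_{w\to\infty}e^{\gamma(x)w}\,\mathbb P\{S(x)>w\}\tag{2}$$

exists and is finite. It is positive because $\zeta_x(1)$ has all exponential moments.

**Theorem 4.** *Let $d=1$ and $\mathbb D=\mathbb B=[a,b]$. Assume (A1)–(A4), and that every $\zeta_x$ is nonlattice. Let $v_n$ solve $\Lambda_n(v_n)=1$, where*

$$\Lambda_n(v)=N\int_a^bA(x)^2\,\gamma(x)\,\partial_\theta\kappa(x,\gamma(x))\,e^{-\gamma(x)v}\,dx.$$

*Then $\mathbb P\{NV_n\le v_n+\Gamma t\}\to\exp(-e^{-t})$ for every real $t$.*

Suppose that $\gamma$ is minimal only at one endpoint and has a nonzero derivative there. Laplace's method then gives $v_n=\Gamma(\log N-\log\log N)+O(1)$. So the remainder in Theorem 2 cannot be reduced in general. Section 3.2 gives an example.

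The proofs rest on a separation of the coordinates. Put $G=\sup|g|$ and $\eta=L^{-q}$. We take $q=2$ in general. Under (A4), we take $q\ge2$ so large that the moduli of continuity in (A1) and (A2) are $O(L^{-2})$ at distance $\eta$.

Choose a deterministic $\varepsilon=\varepsilon_n\to0$ that dominates $\eta$, $\|p_n-p\|_\infty$ and those moduli at distance $2d\eta$. By a diagonal argument, we may also require $\mathbb P\{\rho_n(K)\le\varepsilon\}\to1$ for every $K$. Under (A4), we can and do arrange that $\varepsilon L\to0$.

Let $n'$ be an independent Poisson variable with mean $n-n^{2/3}$. The first $n'$ pairs form a Poisson process $\Pi$ on $Q\times\mathcal U$, with intensity $N(1-n^{-1/3})p_n$. For $c\in\mathbb B$, set

$$J_{c,j}=[c_j-2\eta,c_j+2\eta]\cap[a_j,b_j],\qquad e_{c,j}(z)=2\varepsilon+G\,\mathbb 1\{|z_k-c_k|\le2\eta\text{ for some }k\ne j\}.$$

For $s\le t$ in $NJ_{c,j}$, define

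$$\xi^\pm_{c,j}(s,t]=\{-\beta_j(c)\pm2\varepsilon\}(t-s)+\sum_{(z,u)\in\Pi,\ s<Nz_j\le t}\big\{-g(c,u)\mathbb 1(z_{-j}\le c_{-j})\pm e_{c,j}(z)\big\}.$$

**Lemma 2.** *Assume (A1) and (A2). There is a constant $C_0$ such that, for each $K$, with probability tending to one,*

$$\sum_j\xi^-_{c,j}(Nx_j,Ny_j]-C_0\ \le\ N[\hat M_n(x)-\hat M_n(y)]\ \le\ \sum_j\xi^+_{c,j}(Nx_j,Ny_j]+C_0$$

*simultaneously for all $c\in\mathbb B$ and all $K$-short pairs in $\prod_jJ_{c,j}$.*

Each summand involves only one coordinate of the pair, so the summands can be maximized separately. This explains the sum in $\Gamma$. No independence between coordinates is needed for Theorem 2.

## 3 Main applications

### 3.1 Conditional distribution functions

Let $\hat F(y|x)$ be the local linear fit to the responses $\mathbb 1(Y_i\le y)$, based on an i.i.d. sample $(X_i,Y_i)$. The bandwidth satisfies $h\to0$ and $nh\to\infty$. The kernel $\mathcal K$ is a bounded symmetric density on $[-1,1]$.

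Suppose first that $x$ is an interior point at which the design density $f_X$ is continuous and positive. Then all the weights are nonnegative with probability tending to one, and no correction is needed. The case of interest is the boundary, where Hall and Müller (2003) found violations to be most serious.

Let $X\ge0$, and put

$$\mu_k=\int_0^1u^k\mathcal K(u)\,du,\qquad \mathcal K^*(u)=\frac{(\mu_2-\mu_1u)\mathcal K(u)}{\mu_0\mu_2-\mu_1^2}.$$

We have $\int_0^1\mathcal K^*=1$ and $\int_0^1u\mathcal K^*=0$, so $\mathcal K^*$ is negative on a set of positive measure. Hence the equation $\int_0^1e^{-\theta\mathcal K^*(u)}du=1$ has exactly one positive root $\gamma_{\mathcal K}$.

**Corollary 1.** *Let $\mathbb D=[a,b]$. Assume that $f_X$ is right-continuous and positive at $0$. Assume also that the joint density is continuous and positive on $[0,h_0]\times\mathbb D$ for some $h_0>0$. Then*

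$$\frac{nh}{\log(nh)}\,\|\hat F^\#(\cdot|0)-\hat F(\cdot|0)\|_{\mathbb D}\xrightarrow{p}\frac{\bar\lambda}{\gamma_{\mathcal K}f_X(0)}.$$

The limit does not depend on the conditional law of $Y$. For the uniform kernel, $\mathcal K^*(u)=4-6u$ and $\gamma_{\mathcal K}\approx0.77$.

### 3.2 Partial frontier functions

Let $X\in\mathbb R_+^d$ be a vector of inputs and $Y\in[0,\bar y]$ an output. Write $F(x,t)$ and $F_X(x)$ for the joint and marginal distribution functions, and put $F(t|x)=F(x,t)/F_X(x)$.

The order-$m$ frontier of Cazals, Florens and Simar (2002) and the quantile frontier of Aragon, Daouia and Thomas-Agnan (2005) are

$$\varphi_m(x)=\int_0^{\bar y}\{1-F^m(t|x)\}\,dt,\qquad \psi_\alpha(x)=\inf\{t:F(t|x)\ge\alpha\}.$$

Here the integer $m\ge1$ and the level $\alpha\in(0,1)$ are fixed. Let $\hat\varphi_{m,n}$ and $\hat\psi_{\alpha,n}$ be their empirical versions. Take $\mathbb D\subset\mathbb B$ as in Section 2, with $Q=\prod_j[0,b_j]$.

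**Corollary 2.** *Assume that $F_X>0$ on $\mathbb B$, and that $(X,Y)$ has a bounded density $p$ on $Q\times[0,\bar y]$ whose sections are continuous as in (A1).*

*(i) If every $\partial_j\varphi_m$ is positive on $\mathbb B$, then $\hat\varphi_{m,n}$ satisfies (A1)–(A3) with $N=n$, $U_i=Y_i$, $\beta=0$ and*

$$g(x,u)=\frac m{F_X(x)}\int_0^{\bar y}F^{m-1}(t|x)\{F(t|x)-\mathbb 1(u\le t)\}\,dt.$$

*In particular, $(n/\log n)\|\hat\varphi^\#_{m,n}-\hat\varphi_{m,n}\|_{\mathbb D}\xrightarrow{p}\bar\lambda\Gamma$. If also the sections are Hölder, $\mathbb D$ is convex and the $\gamma_j$ are finite on $\mathbb D$, then (A4) holds.*

*(ii) Suppose that $\partial_tF(x,t)$ is continuous and positive near the graph of $\psi_\alpha$ over $\mathbb B$, and that every $\partial_j\psi_\alpha$ is positive on $\mathbb B$. Then $\|\hat\psi^\#_{\alpha,n}-\hat\psi_{\alpha,n}\|_{\mathbb D}=O_p(\log n/n)$.*

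For example, let $(X,Y)$ be uniform on $\{0\le y\le x\le1\}$, with $m=1$ and $\mathbb D=[a,b]\subset(0,1)$. Then $g(x,u)=(u-x/3)/x^2$ and $\gamma(x)=s_0x$, where $s_0\approx4.62$ solves $e^{s/3}-e^{-2s/3}=s$. Theorem 4 applies and gives

$$nV_n=\frac{\log n-\log\log n}{s_0a}+O_p(1).$$

### 3.3 Mean residual life functions

Let $X\ge0$ have finite mean, survival function $\bar F$ and right endpoint $T\le\infty$. Put $M(x)=\mathbb E[X-x\mid X>x]$. The estimator $\hat M_n(x)$ of Yang (1978) averages $X_i-x$ over the observations exceeding $x$. It is zero when there are none.

**Corollary 3.** *Suppose that $X$ has a continuous density $f$ on $\mathbb D=[0,b]$, where $b<T$, and that $M'>0$ there. Let $\chi(x)\in(0,1)$ solve $\chi=1-e^{-\{1+M'(x)\}\chi}$. Then*

$$\frac n{\log n}\,\|\hat M_n^\#-\hat M_n\|_{\mathbb D}\xrightarrow{p}\frac{\bar\lambda}{\min_{x\in\mathbb D}f(x)\chi(x)}.$$

On the half-line we use the weight $\bar F$ of Hall and Wellner (2017).

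**Theorem 5.** *Assume that $\bar F$ is continuous and $\mathbb EX^2<\infty$. If $M$ is strictly increasing on $[0,T)$, put $\tilde M_n(x)=\sup_{x'\le x}\hat M_n(x')$. If it is strictly decreasing there, put $\tilde M_n(x)=\inf_{x'\le x}\hat M_n(x')$. In both cases,*

$$\sqrt n\,\sup_{x\ge0}\bar F(x)\,|\tilde M_n(x)-\hat M_n(x)|\xrightarrow{p}0.$$

The choice of envelope matters here. In the increasing case, $\hat M_n^\ell$ vanishes identically on $[0,\infty)$. The conclusion then fails at $x=0$ for every mixture with $\lambda<1$.

## 4 Concluding remarks

For estimators of empirical type with $\Gamma>0$, monotonization moves the estimator by $O_p(1/N)$ at an interior point, and by exact order $(\log N)/N$ uniformly. The hybrid is optimal for the uniform distance, and its pointwise limit is centered.

Three questions remain. We have not found the limit law of $V_n$ for $d\ge2$. For the quantile frontier we prove only an upper bound, because its jumps are random spacings and (A2) does not describe them. Finally, Theorems 2–4 do not cover unbounded marks or vanishing slopes.

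## Appendix: proofs

Throughout, $C$ denotes a constant that does not depend on $n$, and $n$ is large.

**Proof of Lemma 1.** The functions $f^u-f$ and $f-f^\ell$ are nonnegative, and each has supremum $V(f)$. By transitivity of the order, their sum is at most $V(f)$. So when one approaches $V(f)$, the other approaches zero. The identity now follows from

$$f^\#-f=\lambda(f^u-f)-(1-\lambda)(f-f^\ell).$$

The last assertion is immediate. For isotonic $h$ and $x\le y$,

$$f(x)-f(y)\le h(x)-h(y)+2\|h-f\|_{\mathbb D}\le2\|h-f\|_{\mathbb D}.\qquad\square$$

**Proof of Lemma 2.** With probability tending to one, $n'\le n\le n'+2n^{2/3}$. Call the pairs with $n'<i\le n'+2n^{2/3}$ *extra*. They are independent of $\Pi$.

There is a family of $O(N)$ coordinate slabs of width $2KL/N$ such that every slab of width $KL/N$ lies in one of them. A pair falls in a given member of the family with probability $O(L/n)$. The probability that some member contains four extra pairs is therefore

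$$O\{N(n^{-1/3}L)^4\}=o(1).$$

We may thus assume that each slab of width $KL/N$ contains at most three extra pairs. We may also assume $\rho_n(K)\le\varepsilon$.

Split $\{z\le y,\ z\not\le x\}$ according to the first coordinate in which $z$ exceeds $x$. This gives the disjoint boxes

$$B_j=\{z:\ x_j<z_j\le y_j,\ \ z_k\le x_k\ (k<j),\ \ z_k\le y_k\ (k>j)\}.$$

In the slab $x_j<z_j\le y_j$, the indicator of $B_j$ equals $\mathbb 1(z_{-j}\le c_{-j})$ unless $|z_k-c_k|\le2\eta$ for some $k\ne j$. Hence, in that slab,

$$|g(x,u)\mathbb 1_{B_j}(z)-g(c,u)\mathbb 1(z_{-j}\le c_{-j})|\le e_{c,j}(z)-\varepsilon.$$

Also $|\beta_j(x)-\beta_j(c)|\le\varepsilon$. The remaining $\varepsilon$ per point and per unit length absorbs the error in (A2), up to an additive $1$.

This proves the inequalities with the sample in place of $\Pi$. Passing to $\Pi$ removes at most $3d$ terms, each bounded by $2G+2$. $\square$

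Every process $\xi(s,t]$ below has bounded drift, and bounded jumps at the points of a Poisson process of bounded rate. All these bounds are uniform in $n$. Its *local cumulant* $\tilde\kappa$ is defined by

$$\log\mathbb Ee^{\theta\xi(s,t]}=\int_s^t\tilde\kappa(r,\theta)\,dr.$$

Its total variation on a unit interval has uniformly bounded exponential moments of each order. We use the following standard facts.

**Lemma 3.** *Let $\xi$ be such a process on $[0,T]$, with $T\ge1$, and let $0<\theta\le\Theta$.*

*(a) Suppose that $\int_s^t\tilde\kappa(r,\theta)dr\le1$ for all $s\le t$. With either endpoint fixed, the supremum of $\xi(s,t]$ over the other exceeds $w$ with probability at most $e^{1-\theta w}$. Moreover,*

$$\mathbb P\Big\{\sup_{s\le t}\xi(s,t]>w\Big\}\le C_\Theta Te^{-\theta w}.$$

*(b) There is a probability $\mathbb P_\theta$ such that, for stopping times $\sigma$ and intervals $I\subset[0,T]$,*

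$$\mathbb P_\theta(\sigma\in I)=\mathbb E\Big[\exp\Big\{\theta\xi(0,\sigma]-\int_0^\sigma\tilde\kappa(r,\theta)dr\Big\};\ \sigma\in I\Big].$$

*Under $\mathbb P_\theta$, the variable $\xi(0,t]$ has mean $\int_0^t\partial_\theta\tilde\kappa(r,\theta)dr$ and variance at most $C_\Theta t$.*

**Proof of Lemma 3.** The process $\exp\{\theta\xi(s,t]-\int_s^t\tilde\kappa\}$ is a mean-one martingale as $t$ increases, and also as $s$ decreases. The maximal inequality gives the first bound.

For $s\in[k,k+1]$, the increment $\xi(s,t]$ is at most the total variation on $[k,k+1]$ plus $\sup_t\xi(k+1,t]$. These two variables are independent. Conditioning on the first and summing over $k$ gives the second bound.

For (b), use the terminal value of the martingale as a density. Then apply optional stopping, and differentiate the cumulant. $\square$

The set where $e_{c,j}>2\varepsilon$ has $z_{-j}$-measure $O(\eta)$. By the exponential formula for Poisson processes, the local cumulants of $\xi^\pm_{c,j}$ therefore satisfy

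$$|\tilde\kappa(r,\theta)-\kappa_j(c,\theta)|+|\partial_\theta\tilde\kappa(r,\theta)-\partial_\theta\kappa_j(c,\theta)|\le C_\Theta\,\varepsilon,\qquad0\le\theta\le\Theta,\tag{3}$$

uniformly in $c$ and $r$. By (A3) and compactness, there are $\theta_0,\delta\in(0,1]$ such that

$$\kappa_j(x,\theta_0)\le-2\theta_0\delta\qquad\text{for all }x\in\mathbb B\text{ and all }j.\tag{4}$$

Under (A4), the slopes $\partial_\theta\kappa_j(x,\gamma_j(x))$ are bounded away from zero on $\mathbb D$. Hence

$$|\gamma_j(x)-\gamma_j(x')|=O(L^{-2})\qquad\text{uniformly for }x,x'\in\mathbb D\text{ with }|x-x'|=O(\eta).\tag{5}$$

**Proof of Theorem 1.** By definition,

$$s\,\omega_n(t)\le t+r_nV\{M+s(\hat M_n-M)\}.$$

By Lemma 1, (ii) then gives $\omega_n(t)\le t/s+o_p(1)$ for every $s$. This is (i).

Conversely, (i) is unaffected by scaling, so it suffices to treat $s=1$. In case (b), $r_nV_n\le\omega_n(t)$ whenever the oscillation of $\mathbb Z_n$ is at most $t$. Hence $r_nV_n\xrightarrow{p}0$.

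In case (a) we reduce to nearby pairs, as Westling *et al.* (2020, Lemma 2) do in their setting. Suppose that $\omega_n(1)\le1$, and let $x\le y$. Cut the segment from $x$ to $y$ into pieces on which $r_nM$ increases by exactly $1$, followed by a last piece on which it increases by at most $1$. The increment of $\hat M_n$ over each full piece is nonnegative. Over the last piece it is at least $-\omega_n(1)/r_n$. Thus $r_nV_n\le\omega_n(1)$. $\square$

**Proof of Theorem 2.** Choose a set $\mathcal C\subset\mathbb B$ of $O(L^{qd})$ points that is an $\eta$-net of $\mathbb B$, and such that $\mathcal C\cap\mathbb D$ is an $\eta$-net of $\mathbb D$. A $K$-short pair whose lower point is within $\eta$ of $c$ lies in $\prod_jJ_{c,j}$.

*Step 1: only short pairs matter.* By (3) and (4), the process $\xi^+_{c,j}(s,t]+\delta(t-s)$ has nonpositive local cumulant at $\theta_0$. Apply Lemma 3(a) with $w=2L/\theta_0$, for all $c\in\mathcal C$ and all $j$. The total exceptional probability is $O(L^{qd}/N)$.

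By Lemma 2, with probability tending to one, every $K$-short pair therefore satisfies

$$N[\hat M_n(x)-\hat M_n(y)]\le2dL/\theta_0+C_0-\delta N|y-x|.$$

Take $K\ge5d/(\theta_0\delta)$. The right side is then negative when $N|y-x|\ge KL/2$.

Any increasing segment in $\mathbb B$ longer than $KL/N$ splits into pieces with lengths between $KL/(2N)$ and $KL/N$. So, with probability tending to one, every pair that violates monotonicity is $K$-short.

*Step 2: upper bound.* Fix $\Theta\ge1$. For $c\in\mathcal C\cap\mathbb D$, put

$$\bar\gamma=\gamma_j(c)\wedge\Theta,\qquad s=\frac{C_\Theta\varepsilon}{2\theta_0\delta},\qquad\theta=(1-s)\bar\gamma+s\theta_0.$$

Convexity and (4) give $\kappa_j(c,\theta)\le-C_\Theta\varepsilon$. By (3), $\xi^+_{c,j}$ has nonpositive local cumulant at $\theta$.

Apply Lemma 3(a) with $w=\{L+(qd+1)\log L\}/\theta$. The total exceptional probability is $O(1/L)$. Since $1/\theta=1/\bar\gamma+O(\varepsilon)$, Step 1 and Lemma 2 give

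$$NV_n\le L\max_{c\in\mathbb D}\sum_j\frac1{\gamma_j(c)\wedge\Theta}+C(\varepsilon L+\log L)\tag{6}$$

with probability tending to one, where $C$ depends on $\Theta$. The maximum is at most $\Gamma+d/\Theta$. Under (A4), it equals $\Gamma$ for large $\Theta$.

*Step 3: lower bound.* Let $c^*$ attain the maximum defining $\Gamma$. Since $\mathbb D$ is the closure of its interior, there are points $c=c_n\to c^*$ such that $\prod_j[c_j-2\eta,c_j+2\eta]\subset\mathbb D$. If $\mathbb D$ is convex, we can arrange $|c-c^*|=O(\eta)$ by moving from $c^*$ towards a fixed interior point.

Fix $j$ with $\gamma_j(c^*)<\infty$. Put

$$\gamma=\gamma_j(c),\qquad\tau_j=\frac2{\gamma_j(c^*)\,\partial_\theta\kappa_j(c^*,\gamma_j(c^*))}.$$

The interval $NJ_{c,j}$ contains at least $NL^{-q-1}/C$ disjoint intervals of length $\tau_jL$. On any subinterval of one of these, (3) bounds the modulus of the integrated cumulant of $\xi^-_{c,j}$ at $\gamma$ by $C_1\varepsilon L$. Set

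$$w=\{L-C_1\varepsilon L-(q+2)\log L\}/\gamma.$$

Start $\xi^-_{c,j}$ at the left end of one of the intervals, and let $\sigma$ be the time it takes to reach $[w,\infty)$. Under $\mathbb P_\gamma$, its terminal value has mean $\{2+o(1)\}L/\gamma$ and variance $O(L)$. Hence $\mathbb P_\gamma(\sigma\le\tau_jL)\ge1/2$.

The overshoot is at most $2G+2$. Lemma 3(b) therefore yields

$$\mathbb P(\sigma\le\tau_jL)\ge\tfrac12\exp\{-\gamma(w+2G+2)-C_1\varepsilon L\}\ge\frac{L^{q+2}}{CN}.$$

Disjoint intervals are independent. With probability at least $1-e^{-L/C}$, there are thus $x_j\le y_j$ in $J_{c,j}$ such that

$$N(y_j-x_j)\le\tau_jL,\qquad\xi^-_{c,j}(Nx_j,Ny_j]\ge w.$$

For the indices with $\gamma_j(c^*)=\infty$, take $x_j=y_j=c_j$. The resulting pair lies in $\mathbb D$, and it is $K$-short for $K\ge\sum\tau_j$. By Lemma 2, with probability tending to one,

$$NV_n\ge L\sum_{j:\gamma_j(c^*)<\infty}\frac1{\gamma_j(c)}-C(\varepsilon L+\log L).\tag{7}$$

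The sum tends to $\Gamma$. Under (A4), it equals $\Gamma+O(L^{-2})$ by (5). Both assertions now follow from (6), (7) and Lemma 1. $\square$

**Proof of Theorem 3.** By Step 1 above, only short pairs affect the envelopes. Apply Lemma 2 with $c=x$, and Lemma 3(a) with one endpoint fixed. Uniformly over short pairs $x\le y$,

$$N[\hat M_n(x)-\hat M_n(y)]\le O_p(1)-\delta N|y-x|.$$

The analogous bound holds for $y\le x$. Hence both envelopes at $x$ may be computed within $x+[-T/N,T/N]^d$, except on an event whose limiting probability tends to zero as $T\to\infty$.

Fix $T$. The $d$ slabs $|z_j-x_j|\le T/N$ contain $O_p(1)$ observations. With probability tending to one, they contain no extra pair, and their pairwise intersections contain no observation.

Remove these intersections. In each of the $2d$ half-slabs, consider the points $(N|z_j-x_j|,u)$ coming from points of $\Pi$ with $z_{-j}\le x_{-j}$. They form independent Poisson processes. By (A1), their mean measures converge in total variation to $dt\,\pi_j(x,du)$ on $[0,T]\times\mathcal U$. They can therefore be coupled to agree with the limiting Poisson processes with probability tending to one.

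By (A2), uniformly for $t\in[0,T]^d$,

$$N[\hat M_n(x-t/N)-\hat M_n(x)]=\sum_j\zeta_{j,x}(t_j-)+o_p(1),$$

$$N[\hat M_n(x)-\hat M_n(x+t/N)]=\sum_j\zeta'_{j,x}(t_j)+o_p(1),$$

where the primed processes are independent copies of the unprimed ones. Take suprema coordinate by coordinate, and let $T\to\infty$. This gives

$$N\big(\hat M_n^u(x)-\hat M_n(x),\ \hat M_n(x)-\hat M_n^\ell(x)\big)\xrightarrow{d}(S(x),S'(x)).\qquad\square$$

**Proof of Theorem 4.** We may take $a=0$. For $0\le s\le t\le Nb$, put

$$\xi(s,t]=-\int_s^t\beta(r/N)\,dr-\sum_{(z,u)\in\Pi,\ s<Nz\le t}g(z,u).$$

Let $m=\lceil KL\rceil$, where $K$ is a large constant. For integers $0\le k\le Nb$, write $\gamma_k=\gamma(k/N)$ and

$$W(t)=\sup_{(t-m)^+\le s\le t}\xi(s,t],\qquad Y_k=\sup_{t\in[k,k+1],\ t\le Nb}W(t).$$

Put $Y_k=0$ for $k>Nb$. Call $k$ *inner* if $m\le k\le Nb-m-1$.

Within distance $3m$ of $k$, the local cumulant of $\xi$ satisfies (3) with $c=k/N$. Since $\varepsilon m\to0$, Lemma 3(a) applies there with $\theta=\gamma_k$. Also $Y_k\le W(k)+H_k$, where $H_k$ is the total variation of $\xi$ on $[k,k+1]$ and is independent of $W(k)$. Thus, for all real $w$,

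$$\phi_k(w):=e^{\gamma_kw}\,\mathbb P\{W(k)>w\}\le e,\qquad\mathbb P(Y_k>w)\le Ce^{-\gamma_kw}.\tag{8}$$

We also use the following fact. Suppose that $k/N\to x$. Run $\xi$ in either direction from a time $k+O(m)$, for a duration between $m/2$ and $m$. Then its supremum converges in law to $S(x)$. On a fixed horizon $T$, this follows from the coupling in the proof of Theorem 3. By (4) and Lemma 3(a), the process is positive at some time beyond $T$ with probability at most $e^{1-\theta_0\delta T}$.

*Step 1: a uniform Cramér estimate.* Let $k$ be inner with $k/N\to x$, and let $w\to\infty$ with $w\le2\Gamma L$. We claim that

$$\phi_k(w)\to A(x).\tag{9}$$

Let $\check\xi(r)$, $0\le r\le m$, be the right-continuous version of $\xi(k-r,k]$. Fix $\Delta>G$, and let $\sigma$ be the first time that $\check\xi\ge w-\Delta$. The remaining distance $y=w-\check\xi(\sigma)$ lies in $[\Delta-G,\Delta]$. By the strong Markov property,

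$$\phi_k(w)=\mathbb E\big[e^{\gamma_k\check\xi(\sigma)}\,e^{\gamma_ky}\,\Psi_\sigma(y);\ \sigma\le m\big],$$

where $\Psi_s(y)=\mathbb P\{\sup_{s\le r\le m}[\check\xi(r)-\check\xi(s)]>y\}$.

Take $K\min_x\partial_\theta\kappa(x,\gamma(x))\ge5\Gamma$. Chebyshev's inequality then gives $\mathbb P_{\gamma_k}(\sigma\le m/2)\to1$. By Lemma 3(b), the weight $e^{\gamma_k\check\xi(\sigma)}$ has integral $1+o(1)$ over $\{\sigma\le m/2\}$. Its integral over $\{m/2<\sigma\le m\}$ is $o(1)$.

By the fact above, for each $\delta'>0$ and uniformly in $y$ and $s\le m/2$,

$$\mathbb P\{S(x)>y+\delta'\}-o(1)\le\Psi_s(y)\le\mathbb P\{S(x)>y-\delta'\}+o(1).$$

Let $n\to\infty$, then $\Delta\to\infty$ using (2), and finally $\delta'\to0$. This proves (9).

Since (9) holds along every such sequence and subsequence, $A$ is continuous. The factor multiplying $e^{-\gamma(x)v}$ in $\Lambda_n$ is therefore continuous and positive. It follows that $v_n\sim\Gamma L$, and that the integral concentrates where $\gamma$ is close to its minimum $1/\Gamma$.

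Fix a real $t_0$ and put $v=v_n+\Gamma t_0$. Using (5) to compare sums with integrals, we obtain

$$\Lambda_n(v)\to e^{-t_0},\qquad\sum_ke^{-\gamma_kv}=O(1),\qquad\max_ke^{-\gamma_kv}=N^{-1+o(1)}.\tag{10}$$

*Step 2: last exceedances.* Let

$$E_k=\Big\{Y_k>v\ge\max_{k<i\le k+m}Y_i\Big\},$$

so that $\{\sup W>v\}=\bigcup_kE_k$.

Let $\Omega$ be the event that $H_k<v/2$ for all $k$, and that $\xi(s,t]\le0$ whenever $t-s\ge m$. For large $K$ we have $\mathbb P(\Omega^c)=O(N^{-2})$. This follows from the exponential moments of $H_k$, and from Lemma 3(a) applied to $\xi(s,t]+\delta(t-s)$.

For inner $k$, define

$$B=\sup_{k\le t\le k+1}\xi(k,t],\qquad B'=\sup_{k+1\le t\le k+m+1}\xi(k,t],\qquad R=\sup_{k\le s\le t\le k+m+1}\xi(s,t].$$

The triple $(B,B',R)$ is independent of $W(k)$. Put $E_k'=\{v-B<W(k)\le v-B'\}$.

On $\Omega$, for $t\ge k$,

$$W(t)=\max\Big\{W(k)+\xi(k,t],\ \sup_{k\le s\le t}\xi(s,t]\Big\}.$$

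So $E_k$ and $E_k'$ coincide on $\Omega\cap\{R\le v\}$. On $\Omega$, each of them implies $W(k)>v/2$. By (8) and Lemma 3(a),

$$|\mathbb P(E_k)-\mathbb P(E_k')|\le CN^{-2}+Cm\,e^{-3\gamma_kv/2}.\tag{11}$$

By independence,

$$e^{\gamma_kv}\,\mathbb P(E_k')=\mathbb E\big[e^{\gamma_kB}\phi_k(v-B)-e^{\gamma_kB'}\phi_k(v-B');\ B'<B\big].$$

Let $k/N\to x$, and suppress $x$ from the notation. Then $(B\vee B',B')$ converges in law to $(S,\zeta(1)+S'')$. Here $S''=\sup_{t\ge1}[\zeta(t)-\zeta(1)]$ has the law of $S$ and is independent of $\zeta(1)$.

By (8), (9) and the exponential moments of $B\le H_k$, the expectation converges to

$$A\,\mathbb E\big[e^{\gamma S}-e^{\gamma(\zeta(1)+S'')}\big].$$

To evaluate this, put $\Phi(w)=\mathbb Ee^{\gamma(S\wedge w)}$. Its almost everywhere derivative $\gamma e^{\gamma w}\mathbb P(S>w)$ is bounded and tends to $\gamma A$. Recall that $\mathbb Ee^{\gamma\zeta(1)}=1$. Monotone convergence, followed by dominated convergence, gives

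$$\mathbb E\big[e^{\gamma S}-e^{\gamma(\zeta(1)+S'')}\big]=\lim_{w\to\infty}\mathbb E\big[e^{\gamma\zeta(1)}\{\Phi(w)-\Phi(w-\zeta(1))\}\big]=\gamma A\,\partial_\theta\kappa(x,\gamma).$$

Thus $e^{\gamma_kv}\mathbb P(E_k')\to A^2\gamma\,\partial_\theta\kappa(x,\gamma)$ along every such sequence. By compactness, the approximation is uniform over inner $k$.

There are only $O(m)$ other indices. Hence (5), (8), (10) and (11) give $\sum_k\mathbb P(E_k)\to e^{-t_0}$.

*Step 3: Poisson approximation.* The event $E_k$ is independent of the family $\{E_i:|i-k|>2m\}$. In this situation, Theorem 1 of Arratia, Goldstein and Gordon (1989) gives

$$\Big|\mathbb P\Big(\bigcap_kE_k^c\Big)-e^{-\sum_k\mathbb P(E_k)}\Big|\le\sum_{|i-k|\le2m}\mathbb P(E_i)\mathbb P(E_k)+\sum_{0<|i-k|\le2m}\mathbb P(E_i\cap E_k).$$

For $0<|i-k|\le m$, the events $E_i$ and $E_k$ are disjoint. For $|i-k|>m$, the variables $Y_i$ and $Y_k$ are independent. By (8) and (10), the right side is at most $mN^{-1+o(1)}$. Therefore

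$$\mathbb P(\sup W\le v)\to\exp(-e^{-t_0}).$$

*Step 4: return to the estimator.* Let $W^*$ be defined like $W$, with the sample in place of $\Pi$. By Chernoff's bound, the largest number of observations in an interval of length $m/N$ is $O_p(L)$. Step 1 of the proof of Theorem 2, (A2) and $\varepsilon L\to0$ then give

$$NV_n=\sup W^*+o_p(1).$$

With probability tending to one, each such interval contains at most three extra pairs. The events $\{\sup W^*>v\}$ and $\{\sup W>v\}$ can then differ only if, for some $k$, we have $Y_k>v-3G$ and an extra pair has rescaled location in $(k-m,k+1]$.

By independence, (8) and (10), this has probability $O(n^{-1/3}L)$. The limit law is continuous, so the $o_p(1)$ term does not affect it. $\square$

**Proof of Corollary 1.** Take $N=nh$, locations $Y_i$, and marks $U_i=X_i/h$ with $\mathcal U=[0,1]$. If $f$ is the joint density, then $p_n(y,u)=f(hu,y)$ converges uniformly to $f(0,y)$. So (A1) holds.

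Put $\hat\mu_k=N^{-1}\sum_iU_i^k\mathcal K(U_i)$. Computing means and variances shows that $\hat\mu_k\xrightarrow{p}f_X(0)\mu_k$. The jump $w_i$ of $\hat F(\cdot|0)$ at $Y_i$ satisfies

$$Nw_i=\frac{(\hat\mu_2-\hat\mu_1U_i)\mathcal K(U_i)}{\hat\mu_0\hat\mu_2-\hat\mu_1^2}=\frac{\mathcal K^*(U_i)}{f_X(0)}+o_p(1),$$

uniformly in $i$. This is (A2), with $\beta=0$ and $g=\mathcal K^*/f_X(0)$. Condition (A3) follows from $\int_0^1\mathcal K^*=1$. Finally,

$$\kappa(y,\theta)=f(0,y)\int_0^1\big(e^{-\theta\mathcal K^*(u)/f_X(0)}-1\big)du,$$

so $\gamma(y)=\gamma_{\mathcal K}f_X(0)$. Apply Theorem 2. $\square$

**Proof of Corollary 2.** The continuity of the sections gives $\partial_jF(x,t)=\pi_j(x,[0,t])$ and $\partial_jF_X(x)=\pi_j(x,[0,\bar y])$. These derivatives are continuous.

(i) Let $n_y=\#\{i\le n:X_i\le y\}$. For $x\le y$,

$$\hat F_n(t|y)-\hat F_n(t|x)=n_y^{-1}\sum_{i\in I(x,y)}\{\mathbb 1(Y_i\le t)-\hat F_n(t|x)\}.$$

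Factoring the difference of $m$th powers shows that $n[\hat\varphi_{m,n}(y)-\hat\varphi_{m,n}(x)]$ equals

$$\sum_{i\in I(x,y)}\frac n{n_y}\int_0^{\bar y}\{\hat F_n(t|x)-\mathbb 1(Y_i\le t)\}\sum_{l=0}^{m-1}\hat F_n^{\,l}(t|y)\,\hat F_n^{\,m-1-l}(t|x)\,dt.$$

Empirical distribution functions converge uniformly at rate $n^{-1/2}$, and $F(t|x)$ and $F_X(x)$ are Lipschitz in $x\in\mathbb B$. Each summand is therefore $g(x,Y_i)+O_p(n^{-1/2})$, uniformly over short pairs. Thus $\rho_n(K)=O_p(n^{-1/2})$, and $g$ is Lipschitz in $x$.

Differentiating $\varphi_m$ under the integral gives $\partial_j\varphi_m=\int g\,d\pi_j$. This yields (A3), and the assertions follow.

(ii) Put $H(x,t)=F(x,t)-\alpha F_X(x)$, and let $H_n$ be its empirical version. On the graph of $\psi_\alpha$ we have $\partial_jH=-\partial_tH\,\partial_j\psi_\alpha<0$. So, for some $c_1>0$, both $\partial_tH\ge c_1$ and $\partial_jH\le-c_1$ hold in a tube around the graph. In particular, the Glivenko–Cantelli theorem implies that $\hat\psi_{\alpha,n}$ is uniformly consistent on $\mathbb B$.

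Suppose that $x\le y$ and $t=\hat\psi_{\alpha,n}(y)<t'<\hat\psi_{\alpha,n}(x)$. Then $H_n(x,t')<0\le H_n(y,t)$. Since $\psi_\alpha$ is isotonic, both $t$ and $t'$ are within $\|\hat\psi_{\alpha,n}-\psi_\alpha\|_{\mathbb B}$ of $\psi_\alpha(z)$ whenever $x\le z\le y$. With probability tending to one, every such configuration therefore satisfies

$$H(x,t')-H(y,t)\ge c_1\Delta,\qquad\Delta=|y-x|+t'-t.$$

The left side is a combination of the probabilities of $2d+1$ boxes, with coefficients bounded by one. Each of these probabilities is at most $C\Delta$.

Let $P$ and $P_n$ denote the true and empirical laws. With probability tending to one, all boxes $E\subset Q\times[0,\bar y]$ satisfy

$$|P_n(E)-P(E)|\le C\big\{\sqrt{P(E)\log n/n}+\log n/n\big\}.$$

For boxes with corners on the grid of mesh $1/n$, this follows from Bernstein's inequality and a union bound. Any other box is bracketed by two such boxes whose probabilities differ by $O(1/n)$.

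Hence $c_1\Delta\le C\{\sqrt{\Delta\log n/n}+\log n/n\}$, which gives $\Delta\le C\log n/n$. Apply Lemma 1. $\square$

**Proof of Corollary 3.** With probability tending to one, the sample maximum $X_{(n)}$ exceeds $b$. Then $\hat M_n$ has slope $-1$ between the observations in $[0,b]$. At such an observation $X_i$, it jumps by

$$\frac{\hat M_n(X_i)}{1+\#\{l:X_l>X_i\}}.$$

Both $\hat M_n$ (Yang, 1978) and the empirical survival function $\bar F_n$ are uniformly consistent on $[0,b]$. So (A1) and (A2) hold with $N=n$, a trivial mark, $\beta=-1$ and $g=M/\bar F$.

Since $fM/\bar F=1+M'$, condition (A3) holds and

$$\kappa(x,\theta)=\theta-f(x)\big[1-e^{-\theta\{1+M'(x)\}/f(x)}\big].$$

Its positive zero is $f(x)\chi(x)$. Apply Theorem 2. $\square$

**Proof of Theorem 5.** Let $\mathbb Z_n=\sqrt n(\hat M_n-M)$ on $[0,T)$. Weighted limit theory for this process is due to Hall and Wellner (2017) and Csörgő and Zitikis (1996). We prove directly the tail bound that we need.

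Let $\mathcal F_x$ be generated by the variables $X_i\mathbb 1(X_i\le x)$ and $\mathbb 1(X_i>x)$. Then

$$\bar F_n(x)\mathbb Z_n(x)=n^{-1/2}\sum_i\{X_i-x-M(x)\}\mathbb 1(X_i>x)=n^{-1/2}\sum_i\{X_i-\mathbb E[X_i|\mathcal F_x]\}.\tag{12}$$

Put $\tau(b)=\mathbb E[X^2;X>b]^{1/2}$, which tends to zero as $b\uparrow T$. By Doob's inequality, the supremum over $x\ge b$ of the modulus of (12) has $L^2$-norm at most $3\tau(b)$.

We also have $\sup_{x<X_{(n)}}\bar F(x)/\bar F_n(x)=O_p(1)$ (Wellner, 1978). For $x\ge b\vee X_{(n)}$, the Cauchy–Schwarz inequality gives

$$\bar F(x)|\mathbb Z_n(x)|=\sqrt n\,\mathbb E(X-x)^+\le\{n\bar F(X_{(n)})\}^{1/2}\tau(b),$$

and $n\bar F(X_{(n)})=O_p(1)$. Consequently, for every $\delta'>0$,

$$\lim_{b\uparrow T}\limsup_n\mathbb P\Big\{\sup_{b\le x<T}\bar F(x)|\mathbb Z_n(x)|>\delta'\Big\}=0.\tag{13}$$

Fix $b'<T$. For $x\in[0,b']$, the summands in (12) form a Vapnik–Chervonenkis type class with a square-integrable envelope, and they are $L^2$-continuous in $x$. So $\mathbb Z_n$ is bounded in probability and asymptotically equicontinuous on $[0,b']$. Theorem 1, applied to $-M$ in the decreasing case, gives

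$$\sqrt n\,\|\tilde M_n-\hat M_n\|_{[0,b']}\xrightarrow{p}0.$$

For $b<b'<x<T$, the monotonicity of $M$ and of $\bar F$ gives

$$\sqrt n\,\bar F(x)|\tilde M_n(x)-\hat M_n(x)|\le2\bar F(x)\|\mathbb Z_n\|_{[0,x]}\le2\bar F(b')\|\mathbb Z_n\|_{[0,b]}+2\sup_{b\le y<T}\bar F(y)|\mathbb Z_n(y)|.$$

First choose $b$ by (13), and then choose $b'$ so that the first term is small in probability. The weight vanishes for $x\ge T$, which completes the proof. $\square$
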